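\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{algorithm}{Algorithm}
\newtheorem*{problem}{Problem}
\newtheorem{remark}{Remark}[section]
\newtheorem*{examA}{Example~A}
\newtheorem*{examB}{Example~B}
\numberwithin{equation}{section}

\begin{document}

\title[Controllability with moving singularities: a short proof]{A short proof of controllability for semilinear differential equations with moving singularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the controllability theorem of Precup, Stan and Du for the equation $u'=f(t,u,\lambda)$, whose singular point $\theta(\lambda)$ moves with the control $\lambda$. The data are continuous, $f$ is Lipschitz in the state away from the singular point, and $|f(t,x,\lambda)|\le |x|/(a(\theta(\lambda)-t))+C_\lambda$, with $a>1$ and $C_\lambda$ continuous in $\lambda$. Under these assumptions, the integral of the solution over $[0,\theta(\lambda))$ is continuous in $\lambda$, so it attains every target between two of its values. The proof consists of two applications of Gr\"onwall's inequality and one triangle inequality. It does not need the original assumption that the Lipschitz constant depends continuously on $\lambda$. An example shows that the theorem fails for $a=1$.
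\end{abstract}

\maketitle

\section{Introduction and preliminaries}

Many models in the applied sciences lead to singular differential equations \cite{torres}, and the position of the singularity may depend on a parameter \cite{gingold,gr}. When this parameter is used to steer the cumulative value of the state, it changes both the solution and the interval over which the solution is integrated.

Precup, Stan and Du \cite{psd} studied this situation for the problem
\begin{equation}\label{pb}
\begin{cases}
u'(t)=f(t,u(t),\lambda), & t\in[0,\theta(\lambda)),\\
u(0)=u_0(\lambda).
\end{cases}
\end{equation}
Here $\theta\colon(0,\infty)\to(0,\infty)$ gives the singular point, $u_0\colon(0,\infty)\to\mathbb R$ gives the initial state, and $f$ is real-valued on
\[
D=\{(t,x,\lambda):\ \lambda>0,\ 0\le t<\theta(\lambda),\ x\in\mathbb R\}.
\]
The function $f$ may blow up as $t\uparrow\theta(\lambda)$. We write $u_\lambda$ for the solution of \eqref{pb} and set
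\[
\varphi(\lambda)=\int_0^{\theta(\lambda)}u_\lambda(t)\,dt,
\]
an improper integral, denoted by $\psi_\lambda(u_\lambda)$ in \cite{psd}.

\begin{problem}[control problem]
Given $p\in\mathbb R$, find $\lambda^*>0$ with $\varphi(\lambda^*)=p$.
\end{problem}

We work under the following assumptions.
\begin{itemize}
\item[\textbf{(h1)}] Whenever $\lambda>0$ and $0<\varepsilon<\theta(\lambda)$, there is $L(\lambda,\varepsilon)\ge0$ such that
\[
|f(t,x,\lambda)-f(t,y,\lambda)|\le L(\lambda,\varepsilon)|x-y|
\qquad (0\le t\le\theta(\lambda)-\varepsilon,\ \ x,y\in\mathbb R).
\]
\item[\textbf{(h2)}] The functions $\theta$ and $u_0$ are continuous on $(0,\infty)$, and $f$ is continuous on $D$.
\item[\textbf{(h3)}] For some $a>1$ and some continuous function $\lambda\mapsto C_\lambda\ge0$,
\[
|f(t,x,\lambda)|\le\frac{|x|}{a(\theta(\lambda)-t)}+C_\lambda\qquad\text{on }D.
\]
\end{itemize}
These are the hypotheses of \cite{psd} with one requirement removed: there, (h2) also asks that $\lambda\mapsto L(\lambda,\varepsilon)$ be continuous.

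The main result of that paper, \cite[Theorem~2.6]{psd}, says that the control problem is solvable once $\varphi$ takes a value below $p$ and a value above $p$. All the work lies in the continuity of $\varphi$, which is obtained in \cite[Theorem~2.5]{psd} after four auxiliary results. The first gives continuous dependence on $\lambda$, by means of a Bielecki norm, the Arzel\`a--Ascoli theorem and a subsequence principle. The other three give a further a priori bound, the continuity of the integrals over $[0,\theta(\lambda)-\varepsilon]$, and a tail estimate. We know of no other proof in the literature.

The proof below uses none of these results. We establish one growth bound at the outset, compare nearby solutions directly, and cut all the integrals at the same time $T$. The ingredients are not new. The growth bound occurs within the proof of \cite[Lemma~2.4]{psd}, and the separation of a tail and the use of the intermediate value theorem also come from \cite{psd}. Comparing two solutions by Gr\"onwall's inequality is the textbook approach to continuous dependence (see, e.g., \cite{howard} and \cite[Chapter~2]{teschl}). Our contribution is the reduction of the whole argument to these steps, under weaker hypotheses.

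The restriction $a>1$ is needed even when all the integrals converge.

\begin{examA}
Let $\theta(\lambda)=\lambda$, $\kappa(\lambda)=2\lambda/(1+\lambda^2)$, and
\[
f(t,x,\lambda)=\frac{\kappa(\lambda)\,x}{\lambda-t},\qquad
u_0(\lambda)=\frac{1-\kappa(\lambda)}{\lambda}.
\]
Then (h1) and (h2) hold, and so does the inequality in (h3) with $a=1$ and $C_\lambda=0$. The solution is $u_\lambda(t)=u_0(\lambda)(1-t/\lambda)^{-\kappa(\lambda)}$. Thus $u_1=0$ and $\varphi(1)=0$, while for $\lambda\ne1$ we have $\kappa(\lambda)<1$ and $\varphi(\lambda)=1$. The target $p=1/2$ lies between two values of $\varphi$ but is never reached.
\end{examA}

Section~2 contains the complete proof of the main result, Theorem~\ref{main}. The later sections are consequences and comments: Section~3 approximates the control, and Section~4 treats systems and nonlinear functionals.

We recall two classical facts. The first serves only to define $u_\lambda$ (see, e.g., \cite[Chapter~2]{teschl}).

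\begin{theorem}[Picard--Lindel\"of theorem]\label{picard}
Let $g\colon[0,T]\times\mathbb R^n\to\mathbb R^n$ be continuous and globally Lipschitz in its second variable, uniformly in the first. Then, for each $x_0\in\mathbb R^n$, the problem $u'=g(t,u)$, $u(0)=x_0$ has exactly one $C^1$ solution on $[0,T]$.
\end{theorem}

Under (h1) and (h2), this applies to \eqref{pb} on every $[0,T]$ with $0<T<\theta(\lambda)$. By uniqueness, these solutions are restrictions of a single solution $u_\lambda\in C^1[0,\theta(\lambda))$.

The second fact is a form of the inequality of Gr\"onwall and Bellman \cite{gronwall,bellman}.

\begin{theorem}[Gr\"onwall inequality]\label{gron}
Let $w\in C^1([0,T];\mathbb R^n)$ satisfy $|w'|\le k|w|+c$, where $k\ge0$ is a continuous function and $c\ge0$ is a constant. Then
\[
|w(t)|\le\big(|w(0)|+ct\big)\exp\int_0^t k(s)\,ds\qquad(0\le t\le T).
\]
\end{theorem}

\begin{proof}
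The function $y(t)=|w(0)|+\int_0^t(k|w|+c)\,ds$ satisfies $|w|\le y$, hence $y'\le ky+c$. So the derivative of $y(t)\exp(-\int_0^tk\,ds)$ is at most $c$, and we integrate.
\end{proof}

\section{An auxiliary lemma and the controllability result}

\subsection{Growth of the solutions $u_\lambda$}

For $\lambda>0$ and $0\le T<\theta(\lambda)$, put
\[
M(\lambda)=\big(|u_0(\lambda)|+C_\lambda\theta(\lambda)\big)\theta(\lambda)^{1/a},
\qquad
R(\lambda,T)=\frac{a}{a-1}\,M(\lambda)\big(\theta(\lambda)-T\big)^{1-1/a}.
\]
Both functions are continuous, and $R(\lambda,T)\to0$ as $T\uparrow\theta(\lambda)$, because $a>1$.

\begin{lemma}\label{growth}
Under \emph{(h1)--(h3)}, for $\lambda>0$ and $t,T\in[0,\theta(\lambda))$,
\begin{equation}\label{bound}
|u_\lambda(t)|\le\frac{M(\lambda)}{(\theta(\lambda)-t)^{1/a}}
\qquad\text{and}\qquad
\int_T^{\theta(\lambda)}|u_\lambda(s)|\,ds\le R(\lambda,T).
\end{equation}
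\end{lemma}

\begin{proof}
By (h3), Theorem~\ref{gron} applies to $u_\lambda$ on $[0,t]$ with $k(s)=1/(a(\theta(\lambda)-s))$ and $c=C_\lambda$. Since $\exp\int_0^tk\,ds=\big(\theta(\lambda)/(\theta(\lambda)-t)\big)^{1/a}$, it gives the first inequality. Integration gives the second.
\end{proof}

\subsection{Continuity of $\varphi$ and controllability}

\begin{theorem}\label{cont}
Under \emph{(h1)--(h3)}, the function $\varphi$ is finite and continuous on $(0,\infty)$.
\end{theorem}

\begin{proof}
The integral defining $\varphi$ converges absolutely by \eqref{bound}. Fix $\lambda>0$ and $T\in(0,\theta(\lambda))$. Let $J\subset(0,\infty)$ be a compact neighborhood of $\lambda$ on which $\theta>T$, and let $\mu\in J$. By \eqref{bound}, we have $|u_\mu|\le B$ on $[0,T]$, where $B=\max_J M\,(\theta-T)^{-1/a}$. Since $f$ is uniformly continuous on the compact set $[0,T]\times[-B,B]\times J\subset D$,
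\[
\omega(\mu):=\max_{0\le t\le T,\ |x|\le B}|f(t,x,\mu)-f(t,x,\lambda)|\longrightarrow0
\qquad\text{as }\mu\to\lambda.
\]
With $L=L(\lambda,\theta(\lambda)-T)$, we have on $[0,T]$
\begin{align*}
|u_\mu'-u_\lambda'|
&\le|f(t,u_\mu,\mu)-f(t,u_\mu,\lambda)|+|f(t,u_\mu,\lambda)-f(t,u_\lambda,\lambda)|\\
&\le\omega(\mu)+L|u_\mu-u_\lambda|,
\end{align*}
so Theorem~\ref{gron} yields
\begin{equation}\label{diff}
\max_{[0,T]}|u_\mu-u_\lambda|\le\big(|u_0(\mu)-u_0(\lambda)|+T\omega(\mu)\big)e^{LT}
\longrightarrow0\qquad\text{as }\mu\to\lambda.
\end{equation}
Cutting both integrals at $T$ and using \eqref{bound} for the two tails, we get
\begin{equation}\label{split}
|\varphi(\mu)-\varphi(\lambda)|\le T\max_{[0,T]}|u_\mu-u_\lambda|+R(\mu,T)+R(\lambda,T).
\end{equation}
Hence $\limsup_{\mu\to\lambda}|\varphi(\mu)-\varphi(\lambda)|\le2R(\lambda,T)$. Now let $T\uparrow\theta(\lambda)$.
\end{proof}

\begin{theorem}\label{main}
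Suppose that \emph{(h1)--(h3)} hold, and let $\underline\lambda,\overline\lambda>0$ satisfy $\varphi(\underline\lambda)<p<\varphi(\overline\lambda)$. Then $\varphi(\lambda^*)=p$ for some $\lambda^*$ between $\underline\lambda$ and $\overline\lambda$.
\end{theorem}

\begin{proof}
Combine Theorem~\ref{cont} with the intermediate value theorem.
\end{proof}

\begin{remark}
Three choices account for the shortening. First, \eqref{bound} gives at once the convergence of the integral, the common bound $B$ and the tail estimate. Second, \eqref{diff} estimates $u_\mu-u_\lambda$ itself, so no limit function has to be extracted and identified, and the Lipschitz condition is used only at the fixed value $\lambda$. Third, the cut-off $T$ does not move with $\mu$. The moving endpoint therefore enters \eqref{split} only through the explicit function $R$.
\end{remark}

\section{Approximation of the control}

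The bisection method of \cite[Section~3]{psd} (see also \cite{pph}) evaluates the improper integral $\varphi$ at every step. With the bound $R$, it is enough to solve \eqref{pb} on compact intervals that avoid the singularity. We fix a tolerance $\eta>0$ and regard integrals over such intervals as exactly computable.

\begin{algorithm}[Truncated bisection]
Start with $\underline\lambda_0=\underline\lambda$ and $\overline\lambda_0=\overline\lambda$. At step $k\ge1$, put $m=(\underline\lambda_{k-1}+\overline\lambda_{k-1})/2$, choose $T\in(0,\theta(m))$ with $R(m,T)\le\eta/3$, and compute $I=\int_0^Tu_m(t)\,dt$.
\begin{itemize}
\item If $|I-p|\le2\eta/3$, stop and return $m$.
\item If $I<p-2\eta/3$, continue with $\underline\lambda_k=m$ and $\overline\lambda_k=\overline\lambda_{k-1}$.
\item If $I>p+2\eta/3$, continue with $\underline\lambda_k=\underline\lambda_{k-1}$ and $\overline\lambda_k=m$.
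\end{itemize}
\end{algorithm}

\begin{theorem}
Under the assumptions of Theorem~\ref{main}, the algorithm stops after finitely many steps and returns a value $m$ with $|\varphi(m)-p|\le\eta$.
\end{theorem}

\begin{proof}
By \eqref{bound}, $|\varphi(m)-I|\le\eta/3$. In the three cases of the algorithm this gives, respectively,
\[
|\varphi(m)-p|\le\eta,\qquad \varphi(m)<p-\eta/3,\qquad \varphi(m)>p+\eta/3.
\]
If the algorithm never stopped, we would have $\varphi(\overline\lambda_k)-\varphi(\underline\lambda_k)>\eta/3$ for all $k\ge1$, while $|\overline\lambda_k-\underline\lambda_k|\to0$. This contradicts the uniform continuity of $\varphi$ on the closed interval with endpoints $\underline\lambda$ and $\overline\lambda$.
\end{proof}

\begin{examB}
The model problem of \cite{psd} has $a>1$, $\theta(\lambda)=\lambda$, $u_0(\lambda)=\lambda^{-1/a}$ and $f(t,x,\lambda)=x/(a(\lambda-t))$. With $C_\lambda=0$ we get $M=1$. Since $u_\lambda(t)=(\lambda-t)^{-1/a}$, both inequalities in \eqref{bound} are equalities.

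Now add to $f$ the term $|\lambda-1|\sin\big(x/(\lambda-1)^2\big)$, taken to be $0$ at $\lambda=1$. Assumptions (h1)--(h3) still hold, with $C_\lambda=|\lambda-1|$, so Theorem~\ref{cont} applies. However, differentiation at $x=0$ shows that $L(\lambda,\varepsilon)\ge1/|\lambda-1|$ for $\lambda\ne1$. No choice of $L$ is continuous at $\lambda=1$, so this equation does not satisfy the hypotheses of \cite{psd}.
\end{examB}

\section{Extension to systems and nonlinear functionals}

The same argument covers the following statement, which includes the integrals of $|u_\lambda|^q$ considered in \cite[Remark~3.1]{psd}.

\begin{theorem}
Let $x$, $f$ and $u_0$ take values in $\mathbb R^n$, and suppose that \emph{(h1)--(h3)} hold for the Euclidean norm. Let $G\colon\mathbb R^n\to\mathbb R$ be continuous, with $|G(x)|\le c(1+|x|^q)$ for some $c>0$ and $1\le q<a$. Then
\[
\Phi(\lambda)=\int_0^{\theta(\lambda)}G(u_\lambda(t))\,dt
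\]
is finite and continuous on $(0,\infty)$.
\end{theorem}

\begin{proof}
The proofs of \eqref{bound} and \eqref{diff} are unchanged. By \eqref{bound}, the integral of $|G(u_\lambda)|$ over $[T,\theta(\lambda))$ is at most
\[
R_G(\lambda,T)=c\big(\theta(\lambda)-T\big)+\frac{ca}{a-q}\,M(\lambda)^q\big(\theta(\lambda)-T\big)^{1-q/a}.
\]
By \eqref{diff} and the uniform continuity of $G$ on $\{|x|\le B\}$, we have $G(u_\mu)\to G(u_\lambda)$ uniformly on $[0,T]$ as $\mu\to\lambda$. Hence $\limsup_{\mu\to\lambda}|\Phi(\mu)-\Phi(\lambda)|\le2R_G(\lambda,T)$, which tends to $0$ as $T\uparrow\theta(\lambda)$.
\end{proof}

\begin{remark}
An extension to Caputo equations of order $\alpha\in(0,1)$ is suggested in \cite[Section~4]{psd}, without a formal statement. We do not prove one, and (h3) would have to be changed for that purpose. Indeed, for $f(t,x,\lambda)=x/(a(\lambda-t))$ and $u_0=1$, the fractional problem reads
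\[
u(t)=1+c\int_0^t(t-s)^{\alpha-1}\frac{u(s)}{\lambda-s}\,ds,
\qquad c=\frac1{a\Gamma(\alpha)}.
\]
A continuous solution cannot have a first zero, so it is positive. As $(t-s)^{\alpha-1}\ge(\lambda-s)^{\alpha-1}$, we get $u(t)\ge y(t):=1+c\int_0^t(\lambda-s)^{\alpha-2}u(s)\,ds$. Thus $y'\ge c(\lambda-t)^{\alpha-2}y$, and
\[
u(t)\ge\exp\Big(\frac{c}{1-\alpha}\big((\lambda-t)^{\alpha-1}-\lambda^{\alpha-1}\big)\Big).
\]
This is not integrable on $[0,\lambda)$, whatever the value of $a>1$.
\end{remark}

\section{Conclusions}

Under (h1)--(h3), the controllability theorem of \cite{psd} follows from Gr\"onwall's inequality, applied once to a solution and once to the difference of two solutions, together with the intermediate value theorem. The motion of the singularity affects only a tail, which is bounded by an explicit continuous function. The continuity of the Lipschitz constant in the control can be dropped, whereas the condition $a>1$ cannot be relaxed to $a\ge1$.

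\end{document}
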